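# Efficient redistribution rules for risk vectors: a converse of Borch's theorem for regular analytic and for irreducible rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A redistribution rule which minimizes a sum of strictly convex risk functions allocates bounded risks efficiently for the convex order. For real risks the converse is classical. For continuously distributed risk vectors it has been known only after passing to weak closures. We prove an exact converse for two classes of rules. Suppose that a real analytic rule in dimension $d$ has invertible Jacobians and is efficient for one risk with a positive continuous density. Then near almost every point it minimizes a lexicographic total risk with at most $d$ levels, and is therefore efficient for all risks concentrated near that point. For $C^1$ rules on a connected domain in dimension $d\geqslant2$ whose Jacobians have no common nontrivial invariant subspace, the converse holds globally with ordinary convex risk functions, and the price is unique up to normalization. Finally, we give a cubic rule for two traders on a planar strip which is efficient for every finitely valued risk and for no risk with a continuous density.

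*Key words:* Optimal risk allocation, Borch's theorem, convex order, multivariate comonotonicity, lexicographic expected utility

*JEL classification:* C61, D61, D81

## 1 Introduction

Borch (1962) showed that traders who evaluate risks by expectations share them optimally when their marginal risks agree. For risk vectors in $\mathbb R^d$ this condition is derived in Kiesel and Rüschendorf (2010) and in Example 2.1 of their paper on general domains, which we cite as [KR]. For strictly convex differentiable risk functions $r_1,\dots,r_n$ it reads

$$\nabla r_1(f_1(x))=\dots=\nabla r_n(f_n(x)),\qquad \sum_{i=1}^n f_i(x)=x. \tag{1.1}$$

The solution $f=(f_1,\dots,f_n)$ is a redistribution rule which does not depend on the distribution of the total risk $X$. For bounded $X$ the allocation $f(X)$ is efficient: it cannot be improved in the convex order.

This paper asks whether (1.1) accounts for all efficient rules. The question reaches beyond expected risk. If arbitrary risk functionals respect the convex order and have an optimal allocation which is unique up to cash, then this allocation is efficient.

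For $d=1$ and bounded risks the answer is positive. Efficiency, comonotonicity and optimality for some strictly convex risk functions are equivalent (see Landsberger and Meilijson (1994) and Carlier et al. (2012, Theorem 3.2)).

For $d\geqslant2$ the closest result is Theorem 4.6 of Carlier et al. (2012). It shows that efficient allocations in a fixed ball are weak limits of solutions of strictly convex expected risk problems. This identifies the closure of the efficient allocations, but does not decide whether a given rule is efficient. Aloqeili et al. (2014) assume smooth expected utility from the outset. They derive necessary differential equations for the rule when $n\geqslant 2d/(d-1)$, and an identification theorem under a rank condition. We assume only efficiency and construct the risk functions.

Section 2 states the main characterization. It holds for all $n$ and $d$, for real analytic rules with invertible Jacobians. Locally and outside a null set, such a rule is efficient exactly when it is optimal for lexicographic risk functions with at most $d$ levels. Section 3 constructs improvements, and Section 4 shows that risk functions exist whenever this construction is impossible. Section 5 gives a global characterization and a uniqueness theorem for irreducible $C^1$ rules. Section 6 shows that lexicographic levels can be necessary. It also shows that a polynomial rule can be efficient for all finitely valued risks and yet be improvable under every continuous density. Hence no comonotonicity condition that is tested on finitely many states at a time can characterize efficiency in the plane.

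Rules in which a trader's share is locally constant, such as layers, lie outside the main characterization. We do not claim a converse for arbitrary measurable rules.

Several ideas are taken from other fields. Lexicographic expected utility is due to Hausner (1954). Che et al. (2020) describe Pareto optima of finite dimensional convex sets by successive maximization. Our reduction of matrix inequalities follows the facial reduction of Borwein and Wolkowicz (1981). Solving underdetermined equations by differential operators goes back to Gromov (1986, Section 2.3.8), and boundary weights are used for a related purpose by Corvino (2000). The symmetry condition in Proposition 4.1 is the entropy condition of Friedrichs and Lax (1971) for conservation laws.

## 2 Efficient redistribution rules

We work on a non-atomic probability space with $n\geqslant2$ traders. For an integrable risk vector $X$ let $\mathcal A(X)$ be the set of integrable $(\xi_1,\dots,\xi_n)$ with $\sum\xi_i=X$. We write $\eta\leqslant_{cx}\xi$ if $\mathbf E\phi(\eta)\leqslant\mathbf E\phi(\xi)$ for all convex $\phi:\mathbb R^d\to\mathbb R$.

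An *improvement* of $\xi\in\mathcal A(X)$ is an $\eta\in\mathcal A(X)$ with $\eta_i\leqslant_{cx}\xi_i$ for all $i$. The allocation $\xi$ is *efficient* if it is its own only improvement. This is the usual Pareto efficiency for the convex order. Indeed, if $\eta$ is an improvement, then $(\eta+\xi)/2$ is one which strictly lowers $\mathbf E\sqrt{1+|\xi_i|^2}$ whenever $\eta_i\neq\xi_i$.

A *redistribution rule* on an open set $U\subset\mathbb R^d$ is a tuple of continuous maps $f_i:U\to\mathbb R^d$ with $\sum f_i(x)=x$. It is *regular* if it is $C^1$ and all Jacobians $Df_i(x)$ are invertible. It is *efficient for $X$* if $f(X)$ belongs to $\mathcal A(X)$ and is efficient. A *continuous risk on $U$* is a $U$-valued random vector with a strictly positive continuous density on $U$.

**Lemma 2.1 (Local improvements)** *Let $\lambda$ be a measure with compact support in $U$ such that $c\lambda\leqslant\mathcal L(X)$ for some $c>0$. Let $b_1,\dots,b_n$ be bounded Borel vector fields with sum zero, not all vanishing $\lambda$-a.e., such that*

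$$\int\phi(f_i+b_i)\,d\lambda\leqslant\int\phi(f_i)\,d\lambda\qquad\text{for all } i \text{ and all convex }\phi.$$

*Then $f$ is not efficient for $X$.*

**Proof:** Let $\theta=c\,d\lambda/d\mathcal L(X)\in[0,1]$. By convexity,
$$\phi(f_i+\theta b_i)\leqslant\phi(f_i)+\theta\,(\phi(f_i+b_i)-\phi(f_i)).$$
Thus $\eta_i=(f_i+\theta b_i)(X)$ is an improvement different from $f(X)$. □

For $t\in\mathbb R^m$ we write $t>_{lex}0$ if the first nonzero coordinate of $t$ is positive. For a differentiable map $r$ put
$$\beta_r(a,a'):=r(a')-r(a)-Dr(a)(a'-a).$$

**Definition 2.2** *A lexicographic risk function of depth $m$ is a $C^1$ map $r$ from an open ball of $\mathbb R^d$ to $\mathbb R^m$ with $\beta_r(a,a')>_{lex}0$ for $a\neq a'$.*

*A rule $f$ is a Borch rule of depth $m$ near $x_0$ if there are such functions $r_i$ on balls $B_i\ni f_i(x_0)$ with the following property. For all $x$ near $x_0$, $f(x)$ is the unique lexicographic minimizer of $\sum r_i(a_i)$ subject to $a_i\in B_i$ and $\sum a_i=x$.*

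For $m=1$ the $r_i$ are strictly convex and the condition is (1.1).

**Theorem 2.3 (Characterization of efficient analytic rules)** *For a regular real analytic redistribution rule $f$ on $U\subset\mathbb R^d$ the following statements are equivalent:*

1) *Almost every $x_0\in U$ has an open neighbourhood $U'$ such that $f$ is efficient for some continuous risk on $U'$.*

2) *Near almost every $x_0\in U$, $f$ is a Borch rule of depth at most $d$ with analytic risk functions.*

3) *Almost every $x_0\in U$ has a neighbourhood $U'$ such that $f$ is efficient for every risk with values in $U'$.*

*Depth one suffices in 2) if no open part of $U$ has an analytic foliation by pieces of affine subspaces, of dimension between $1$ and $d-1$, whose directions are invariant under all $Df_i$.*

In particular, efficiency for a single continuous risk on $U$ implies 2).

**Proof of 2) ⇒ 3) ⇒ 1):** A bounded random vector which is $\geqslant_{lex}0$ has expectation $\geqslant_{lex}0$, with equality only if it vanishes a.s.

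Let $X$ take values in a small closed ball around $x_0$, and let $\eta$ be an improvement of $f(X)$. By Strassen (1965), the laws of $\eta_i$ and $f_i(X)$ have a coupling $(Y,Y')$ with $\mathbf E[Y'\mid Y]=Y$. So $\eta_i$ takes values in a compact subset of $B_i$, and
$$\mathbf E r_i(f_i(X))-\mathbf E r_i(\eta_i)=\mathbf E\beta_{r_i}(Y,Y')\geqslant_{lex}0.$$
On the other hand, $\sum r_i(\eta_i)\geqslant_{lex}\sum r_i(f_i(X))$ pointwise. Hence the latter is an equality a.s., and $\eta=f(X)$. This proves 3), which clearly implies 1). □

The remaining assertions are proved in Section 4.

## 3 Existence of improvements

We shall restrict the rule successively to families of affine subspaces, so we allow a parameter. Let $1\leqslant k\leqslant d$ and let $O\subset\mathbb R^{d-k}\times\mathbb R^k$ be open, with points $z=(s,y)$. For functions on $O$ the symbols $D,\nabla,\operatorname{div},\Delta,\partial_j$ refer to $y$.

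A *family of rules* consists of smooth maps $g_i:O\to\mathbb R^k$ with $\sum g_i=y$ and all $Dg_i$ invertible. A *cylinder* is a product $Q=\Sigma\times\bar B\subset O$ of closed balls of positive radii. For $k=d$ the factor $\Sigma$ is a point.

A bounded Borel field $b:Q\to\mathbb R^k$ is *acceptable for trader $i$* if there is $\varepsilon>0$ such that

$$\int_B\phi(g_i+\varepsilon b)\,dy\leqslant\int_B\phi(g_i)\,dy\qquad\text{for all }s\in\Sigma\text{ and all convex }\phi. \tag{3.1}$$

Acceptable fields form a convex cone. Testing with linear functions and with $|\cdot|^2$ gives

$$\int_B b\,dy=0,\qquad\int_B g_i\cdot b\,dy\leqslant0. \tag{3.2}$$

The family is *improvable on $Q$* if there are fields $b_i$, acceptable for trader $i$, with $\sum b_i=0$ and $\int_Bg_i\cdot b_i\,dy<0$ for all $i$ and $s$.

### 3.1 A differential criterion

Fix $Q$. Let $B$ have centre $y_0$ and radius $\rho$, and put
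$$\chi=\rho^2-|y-y_0|^2,\qquad W=e^{-1/\chi},\qquad w=2\chi^{-2}W.$$
Then $\nabla W=w\,(y_0-y)$.

Let $\mathcal T$ be the algebra of functions $\chi^{-m}h$ on $\Sigma\times B$, where $m\in\mathbb N_0$ and $h$ is smooth near $Q$. Each space $W^\gamma\mathcal T$ is closed under differentiation. For $\gamma>0$ its elements are bounded and extend by zero to smooth functions of $y$. For $\gamma>1$ they are $O(w)$.

Define $k\times k$ matrices $G_i$ of differential operators, acting on scalar functions $R$, by
$$G_iR:=D^2R\,Dg_i.$$
Then $\sum_iG_i=D^2$ and $\Delta=\sum_{i,j}e_j^TG_ie_j$. In $u^TG_iv$ the vector fields $u,v$ are coefficients, so this operator maps $R$ to $u^T(G_iR)v$. For $u,v\in\mathcal T^k$ its formal adjoint satisfies

$$(u^TG_iv)^*W=\operatorname{div}L_i(u,v),\qquad L_i(u,v):=\sum_j\partial_j\big(Wu_j\,Dg_i\,v\big). \tag{3.3}$$

Let $P$ be a scalar differential operator in $y$ with coefficients in $\mathcal T$. We write $P\succeq0$ if $P^*W=P_0^*W$ for some finite sum $P_0$ of operators
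$$v^TG_iv\qquad\text{and}\qquad u^TG_iv-v^TG_iu,\qquad u,v\in\mathcal T^k,\ 1\leqslant i\leqslant n.$$
The operators $P\succeq0$ form a convex cone which contains $\Delta$.

**Proposition 3.1 (Improvement criterion)** *If $-\Delta\succeq0$, then the family is improvable on $Q$.*

**Proof:** Call $b$ *nearly acceptable* if for every $\delta>0$ there is an acceptable $b'$ with $|b-b'|\leqslant\delta w$. Such fields are closed under addition and satisfy (3.2). In a)–c) we fix a trader and omit the index. All estimates are uniform in $s$.

Let $\Phi_t$ be the flow of a field $\sigma\in W^\gamma\mathcal T^k$ with $\gamma>0$. It preserves $B$. Since $\sigma\cdot\nabla\log w$ is bounded,

$$w\circ\Phi_t\leqslant Cw\qquad(|t|\leqslant1). \tag{3.4}$$

a) *If $\sigma\in W\mathcal T^k$ and $\operatorname{div}\sigma=0$, then $Dg\,\sigma$ is nearly acceptable.*

The flow preserves Lebesgue measure, so $(g\circ\Phi_t-g)/t$ is acceptable for $t>0$. Since $(\sigma\cdot\nabla)^2g\in W^2\mathcal T^k$, Taylor's formula and (3.4) show that this field equals $Dg\,\sigma+O(tw)$.

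This applies to $L(u,v)-L(v,u)$. It equals $Dg\,\sigma$ for the divergence-free field $\sigma_l=\sum_j\partial_j(W(u_jv_l-v_ju_l))$.

b) *$L(v,v)$ is nearly acceptable.*

Let $\Phi_t$ be the flow of $\sigma=W^{1/2}v$, let $J_t=\det D\Phi_t$, and put
$$b_t=(g\circ\Phi_t-g)+(g\circ\Phi_{-t}-g)J_{-t}.$$
If $\varepsilon(1+J_{-t})\leqslant1$, convexity gives
$$\phi(g+\varepsilon b_t)-\phi(g)\leqslant\varepsilon[\phi(g\circ\Phi_t)-\phi(g)]+\varepsilon[\phi(g\circ\Phi_{-t})-\phi(g)]J_{-t}.$$
The integrals of the two terms on the right cancel by a change of variables. So $b_t$ is acceptable.

Put $Z=\sigma\cdot\nabla$ and $\tilde Z=Z+\operatorname{div}\sigma$. For smooth $h$, the $t$-derivative of $h\circ\Phi_t$ is $(Zh)\circ\Phi_t$, and that of $(h\circ\Phi_t)J_t$ is $((\tilde Zh)\circ\Phi_t)J_t$. Hence $b_t$ and its first derivative vanish at $t=0$. The second derivative there is
$$Z^2g+\tilde Z^2g-g\tilde Z^21=2\big(Z^2g+(\operatorname{div}\sigma)Zg\big)=2L(v,v).$$
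The components of $Z^3g$, $\tilde Z^3g$ and $\tilde Z^31$ lie in $W^{3/2}\mathcal T$. By (3.4) we obtain $t^{-2}b_t=L(v,v)+O(tw)$.

c) Let $\nu$ be the probability measure on $B$ with density proportional to $w$. Let $\bar g(s)$ and $\Lambda(s)$ be the mean and covariance of $g(s,\cdot)$ under $\nu$. *If $b$ is nearly acceptable, then $w(\bar g-g)+b$ is acceptable.*

The matrix $\Lambda(s)$ is continuous in $s$, and it is invertible because $Dg$ is. Write $b=b'+e$ with $b'$ acceptable and $|e|\leqslant\delta w$. Then $\int e\,dy=0$. For small $\delta$ the kernel
$$\Theta(y,y')=1+\frac{e(y)}{w(y)}\cdot\Lambda^{-1}(g(y')-\bar g)$$
is nonnegative. It has $\nu$-integral one in each variable, and
$$\int\Theta(y,y')g(y')\,\nu(dy')=\bar g+e(y)/w(y).$$
Jensen's inequality gives $\int\phi(\bar g+e/w)\,d\nu\leqslant\int\phi(g)\,d\nu$. For $\varepsilon w\leqslant1$ we have the convex combination
$$g+\varepsilon\big(w(\bar g-g)+e\big)=(1-\varepsilon w)g+\varepsilon w(\bar g+e/w).$$
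Thus $w(\bar g-g)+e$ is acceptable, and so is its sum with $b'$.

d) By the hypothesis, (3.3), a) and b), we have $-\Delta W=\operatorname{div}\sum h_i$, where $h_i\in W\mathcal T^k$ is nearly acceptable for trader $i$. The field $\sigma=-\nabla W-\sum h_i$ is divergence free. By a) and c),
$$b_i:=w(\bar g_i-g_i)+h_i+Dg_i\,\sigma$$
is acceptable for trader $i$. Since $\sum\bar g_i=y_0$ and $\sum Dg_i=I$,
$$\sum b_i=\nabla W+\sum h_i+\sigma=0.$$
Finally, (3.2) gives $\int g_i\cdot b_i\,dy\leqslant-\operatorname{tr}\Lambda_i\int w\,dy<0$. □

### 3.2 Null operators

We call $P$ *null on $Q$* if $\alpha P+\Delta\succeq0$ for all $\alpha\in\mathcal T$.

**Lemma 3.2** *The following statements hold.*

1) *The null operators form a left ideal in the ring of differential operators in $y$ with coefficients in $\mathcal T$. It contains the entries of every $G_i-G_i^T$.*

2) *If a finite sum $P=\sum_lv_l^TG_{i_l}v_l$ with $v_l\in\mathcal T^k$ is null, then all entries of each $G_{i_l}v_l$ are null.*

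3) *If $\Delta$ is null, then the family is improvable on $Q$.*

**Proof:** 1) Sums of null operators are null because
$$\alpha(P+P')+\Delta=\tfrac12(2\alpha P+\Delta)+\tfrac12(2\alpha P'+\Delta).$$
For any operator $S$ of the ring, $S^*(\alpha W)=\alpha'W$ with some $\alpha'\in\mathcal T$. Hence $(\alpha SP)^*W=(\alpha'P)^*W$, so $SP$ is null when $P$ is. The last assertion follows from $\Delta\succeq0$.

2) Expand $v^TG_{i_l}v$ for $v=e_j+\alpha v_l$. Add a skew term and the missing terms of $\Delta$ and of $\alpha^2P$. This gives
$$\Delta+2\alpha\,e_j^TG_{i_l}v_l+\alpha^2P\succeq0.$$
Now add $\Delta-\alpha^2P\succeq0$ and divide by two.

3) Take $\alpha=-2$ and apply Proposition 3.1. □

## 4 Existence of risk functions

We use two classical results.

**(A) The Riquier–Janet theorem** (Riquier (1910), Janet (1929); see Ritt (1950, Chapter VIII)). Let $P_1,\dots,P_q$ be scalar linear differential operators with analytic coefficients on a connected open set $O\subset\mathbb R^d$. There are an open set $O'\subset O$ of full measure and a set $\Pi$ of multi-indices of length at most two with the following properties.

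- On $O'$, every derivative $\partial_z^\gamma$ with $|\gamma|\leqslant2$ has the form $\sum_{\pi\in\Pi}c_\pi\partial_z^\pi+\sum_jS_jP_j$. Here the $c_\pi$ and the coefficients of the differential operators $S_j$ are analytic.
- For every $z\in O'$ and $t\in\mathbb R^\Pi$, the system $P_1R=\dots=P_qR=0$ has an analytic solution near $z$ with $\partial_z^\pi R(z)=t_\pi$ for $\pi\in\Pi$.

The set $\Pi$ indexes the parametric derivatives of order at most two, after completion to a passive system for a ranking compatible with the order. The completion divides by finitely many nonzero analytic functions, whose zeros are removed from $O$.

**(B) Semialgebraic selection** (a consequence of Nash cell decomposition; see Bochnak et al. (1998)). The projection to $\mathbb R^p$ of a semialgebraic set $Y\subset\mathbb R^p\times\mathbb R^{p'}$ is a finite union of semialgebraic analytic submanifolds. On each of them there is an analytic map $u$ with $(c,u(c))\in Y$.

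In both proofs below we assume that an exceptional set $\mathcal E$ has positive measure. To *shrink* a domain means to replace it by a connected open subset which still meets $\mathcal E$ in positive measure. A point is *essential* if all its neighbourhoods meet $\mathcal E$ in positive measure. Almost every point of $\mathcal E$ is essential.

**Proposition 4.1 (Existence of a convex potential)** *Suppose that an analytic family of rules on $O$ is not improvable on any cylinder. Then near almost every point of $O$ there is an analytic $R$ such that all $G_iR$ are symmetric and positive semidefinite, and $D^2R$ has constant positive rank.*

**Proof:** Let $\mathcal E$ be the relatively closed set where the conclusion fails, and suppose that it has positive measure.

We construct for each $i$ pointwise linearly independent analytic fields $v_{i1},\dots,v_{ik_i}$ such that

$$\text{the entries of } G_i-G_i^T\text{ and of }G_iv_{il}\text{ are null on every cylinder in }O. \tag{4.1}$$

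By Lemma 3.2 we can start with all $k_i=0$. We can never have all $k_i=k$, since then every entry of every $G_i$, and hence $\Delta$, would be null. So it suffices to show that, after shrinking, $\sum k_i$ can always be increased.

Let $P_1,\dots,P_q$ be the operators in (4.1). Shrink $O$ so that (A) holds on all of $O$, and so that the $v_{il}$ are completed to a basis by the columns of an analytic matrix $M_i$. Modulo operators of the form $\sum S_jP_j$ we have, entry by entry,

$$M_i^TG_iM_i\equiv\sum_{\pi\in\Pi}H_{i\pi}\,\partial_z^\pi. \tag{4.2}$$

The matrices $H_{i\pi}(z)$ are analytic, and they are symmetric by the second part of (A). Indices $i$ with $k_i=k$ are omitted in (4.2) and (4.3).

Suppose that at an essential point $z$ some $t\in\mathbb R^\Pi$ makes all $\sum_\pi t_\pi H_{i\pi}(z)$ positive definite. Let $R$ be the corresponding solution from (A). Near $z$, each $G_iR$ is symmetric, annihilates the $v_{il}$ and is positive definite on a complement. So all $G_iR$ are positive semidefinite, and their sum $D^2R$ is nonzero. The rank of $D^2R$ is locally constant outside a null set. Thus almost no point near $z$ belongs to $\mathcal E$, a contradiction.

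Hence, at every essential point, the linear space of tuples $(\sum_\pi t_\pi H_{i\pi}(z))_i$ misses the open cone of positive definite tuples. By separation it is orthogonal to a nonzero tuple of positive semidefinite matrices. Writing these as $\sum_{l=1}^ku_{il}u_{il}^T$, we get vectors $u_{il}$, not all zero, with

$$\sum_{i,l}u_{il}^TH_{i\pi}(z)u_{il}=0\qquad(\pi\in\Pi). \tag{4.3}$$

This is a semialgebraic condition on $(H_{i\pi}(z))$ and $(u_{il})$. The preimage of a semialgebraic set under an analytic map is open up to a null set, because the sign of an analytic function is locally constant outside a null set. By (B), we may therefore shrink $O$ so that (4.3) has an analytic solution on $O$ with one $u_{il}$ nowhere zero.

By (4.2) and (4.3),
$$P:=\sum_{i,l}(M_iu_{il})^TG_i(M_iu_{il})=\sum_jS_jP_j.$$
We may assume that the $S_j$ contain no derivatives in $s$. Indeed, every operator is uniquely of the form $\sum_\gamma\partial_s^\gamma S_\gamma$ with $S_\gamma$ free of such derivatives, and we compare the terms with $\gamma=0$.

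By Lemma 3.2, $P$ is null on every cylinder, and so are the entries of all $G_iM_iu_{il}$. Adjoining the nonvanishing field $M_iu_{il}$ increases $k_i$. □

**Proof of Theorem 2.3, 1) ⇒ 2):** Let $\mathcal E$ be the relatively closed set where the conclusion of 2) fails, and suppose that it has positive measure. Choose an essential point to which 1) applies. We work in an open set $U'$ inside the neighbourhood given by 1), on which all $f_i$ are injective.

After successive shrinking we construct the following data for decreasing values of $k$. There is an analytic chart $(s,y)\in\mathbb R^{d-k}\times\mathbb R^k$ of $U'$ in which

$$x=c(s)+F(s)y,\qquad f_i(x)=c_i(s)+F(s)g_i(s,y),\qquad\sum c_i=c, \tag{4.4}$$

with analytic $c_i$ and $g_i$ and an analytic matrix $F$ of rank $k$. There are also analytic maps $r_i:f_i(U')\to\mathbb R^m$, where $m\leqslant d-k$, with two properties.

(I) For $x,x'\in U'$ we have $\beta_{r_i}(f_i(x),f_i(x'))\geqslant_{lex}0$, with equality exactly if $s(x)=s(x')$.

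(II) If $x,x_1,\dots,x_n\in U'$ and $\sum f_i(x_i)=x$, then $\sum r_i(f_i(x_i))\geqslant_{lex}\sum r_i(f_i(x))$, with equality exactly if $s(x_i)=s(x)$ for all $i$.

We start with $k=d$, $m=0$ and $g=f$. When $k=0$, (I) and (II) say that $f$ is a Borch rule of depth at most $d$ near every point of $U'$. This is the desired contradiction. It remains to lower $k$ when $k\geqslant1$.

a) *The potential.* By (4.4) and regularity, $g$ is a family of rules. Suppose that it were improvable on a cylinder $Q$. Then Lemma 2.1, applied to the fields $\varepsilon F(s)b_i$ and the image of Lebesgue measure on $Q$, would contradict 1).

So Proposition 4.1 gives a potential $R$ near an essential point $z_0=(s_0,y_0)$. Put $V=\nabla R$ and $N=\ker D^2R$. Then $k':=\dim N<k$.

b) *The next level of the risk functions.* Near $z_0$ the map $(s,y)\mapsto(s,g_i(s,y))$ is an analytic diffeomorphism. The field $V(s,\cdot)\circ g_i(s,\cdot)^{-1}$ has Jacobian
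$$D^2R\,(Dg_i)^{-1}=(Dg_i)^{-T}(G_iR)(Dg_i)^{-1},$$
which is symmetric and positive semidefinite. On a product of balls there is therefore an analytic function $\psi_i(s,\eta)$, convex in $\eta$, with

$$\nabla_\eta\psi_i(s,g_i(s,y))=V(s,y). \tag{4.5}$$

Since $f_i$ is a local diffeomorphism, $(s,\eta)\mapsto c_i(s)+F(s)\eta$ is a local chart. In this chart we append $\psi_i$ to $r_i$ as a last component, and shrink $U'$ accordingly.

Now (I) and (II) hold with $s$ replaced by $(s,V)$. If the values of $s$ differ, the earlier components decide. If they agree, the new component in (I) is $\beta_{\psi_i(s,\cdot)}(g_i(s,y),g_i(s,y'))$. This is nonnegative, and it vanishes exactly when the two gradients agree, that is, when $V(s,y)=V(s,y')$. In (II) we then have $\sum g_i(s,y_i)=\sum g_i(s,y)$. By (4.5) the linear terms cancel, so the new component of the difference is a sum of terms of the same kind.

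c) *The next chart.* On a ball, the level sets of $V(s,\cdot)$ are convex because $R(s,\cdot)$ is convex. By the constant rank theorem they are also relatively closed manifolds of dimension $k'$. Hence they are intersections of the ball with affine subspaces of direction $N$.

The identity $D^2R\,Dg_i=(Dg_i)^TD^2R$ gives $Dg_iN\subset N$. So $g_i(s,\cdot)$ maps each level set into a translate of its direction.

Let $y(\tau)$ parametrize an affine complement of $N(z_0)$ through $y_0$. Put $s'=(s,\tau)$, and let the columns of $F'(s')$ be an analytic basis of $N(s,y(\tau))$. Then $y=y(\tau)+F'(s')y'$ defines a chart $(s',y')$ near $z_0$. In this chart $(s,V)$ depends only on $s'$, and it is an immersion as a function of $s'$. After shrinking, $(s,V)$ and $s'$ therefore have the same level sets.

Thus (I) and (II) hold for $s'$. So does (4.4), with the matrix $F(s)F'(s')$ and the offsets $c(s)+F(s)y(\tau)$ and $c_i(s)+F(s)g_i(s,y(\tau))$. This completes the induction.

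For the last assertion of the theorem, let $\mathcal E$ be the set where depth one fails. If $k'>0$ in the first step, then c) produces an invariant affine foliation. If there is no such foliation, the construction ends with $m=1$. □

## 5 Irreducible rules and uniqueness of prices

In this section $d\geqslant2$. A $C^1$ rule is *irreducible* if, at every $x\in U$, no subspace other than $\{0\}$ and $\mathbb R^d$ is invariant under all $Df_i(x)$. For $n\geqslant3$ this condition holds on an open dense set of matrix tuples with sum $I$. Neither analyticity nor invertibility of the Jacobians is assumed.

**Theorem 5.1 (Global characterization and uniqueness)** *For an irreducible $C^1$ rule on a connected open set $U$ the following statements are equivalent:*

1) *$f$ is efficient for some continuous risk on $U$.*

2) *$f$ is efficient for every finitely valued risk in $U$.*

3) *$f$ is efficient for every risk with values in a compact subset of $U$.*

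4) *There are proper lower semicontinuous convex functions $r_i:\mathbb R^d\to(-\infty,\infty]$ and a continuous injective map $V:U\to\mathbb R^d$ such that, for all $x\in U$,*
$$V(x)\in\partial r_i(f_i(x)),\qquad1\leqslant i\leqslant n, \tag{5.1}$$
*and $f(x)$ is the only minimizer of $\sum r_i(a_i)$ subject to $\sum a_i=x$.*

*The price $V$ in 4) is unique up to a positive factor and an additive constant.*

Let $K\subset U$ be a finite union of closed balls of positive radii, with connected interior. A *price system* on $K$ is a compact set $\Gamma\subset K\times\mathbb R^d$ which projects onto $K$ and for which every set $\{(f_i(x),p):(x,p)\in\Gamma\}$ is cyclically monotone. By Rockafellar (1970, Theorem 24.8), the last condition means that $p\in\partial r_i(f_i(x))$ on $\Gamma$ for some proper lower semicontinuous convex $r_i$. The system is *constant* if $\Gamma=K\times\{p\}$.

**Lemma 5.2** *Under 1) or 2), $K$ carries a nonconstant price system.*

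**Proof:** For $x_1,\dots,x_m\in K$ put $\xi_{ij}=f_i(x_j)$. Let $\mathcal I$ be the polytope of arrays $\eta$ such that $\sum_i\eta_{ij}=x_j$ and each $(\eta_{ij})_j$ is a convex combination of permutations of $(\xi_{ij})_j$. Let $\hat\eta$ be its point of least Euclidean norm. This is a semialgebraic, hence Borel, function of $\xi$, and it commutes with permutations of the states.

Take $x_j=X_j$ independent and uniform on $K$. We claim that $\hat\eta=\xi$ a.s. Under 2) this holds because $\mathcal I=\{\xi\}$. Under 1), symmetry gives, for convex $\phi$,
$$\mathbf E\phi(\hat\eta_{i1})=\frac1m\sum_j\mathbf E\phi(\hat\eta_{ij})\leqslant\mathbf E\phi(f_i(X_1)).$$
Jensen's inequality and Lemma 2.1 imply $\mathbf E[\hat\eta_{i1}\mid X_1]=f_i(X_1)$. Hence $\mathbf E|\hat\eta|^2\geqslant\mathbf E|\xi|^2$, and the claim follows.

So there is a dense sequence of distinct points $x_j\in K$ with $\hat\eta=\xi$ for every $m$. Then $\xi$ minimizes $\eta\mapsto\sum\xi_{ij}\cdot\eta_{ij}$ on $\mathcal I$. Linear programming duality gives multipliers $p_j$ for the constraints $\sum_i\eta_{ij}=x_j$. For every $i$ and every permutation $\pi$ they satisfy
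$$\sum_jp_j\cdot(\xi_{ij}-\xi_{i\pi(j)})\geqslant\sum_j\xi_{ij}\cdot(\xi_{ij}-\xi_{i\pi(j)})=\frac12\sum_j|\xi_{ij}-\xi_{i\pi(j)}|^2.$$
This implies cyclical monotonicity and $p_1\neq p_2$.

Normalize so that $p_1=0$ and $\max|p_j|=1$. As $m\to\infty$, a subsequence of the sets $\{(x_j,p_j):j\leqslant m\}$ converges in the Hausdorff metric. The limit is a price system containing prices of norm zero and one. □

We shall use the following consequence of irreducibility.

(∗) *Let $x$ lie in a closed ball $B\subset U$. If $q\cdot Df_i(x)v\leqslant0$ for all $i$ and all $v$ pointing from $x$ into the interior of $B$, then $q=0$.*

Indeed, the vectors $Df_i(x)^Tq$ are multiples of the radius vector at $x$, and their sum is $q$. If $q\neq0$, then $q^\perp$ is a common invariant subspace.

**Lemma 5.3** *Let $\Gamma$ be a nonconstant price system with convex functions $r_i$ as above. If $(x_0,p)\in\Gamma$ and $x_0\in\operatorname{int}K$, then $f_i(x_0)$ is the only minimizer of $a\mapsto r_i(a)-p\cdot a$.*

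**Proof:** Let $C_i$ be the closed convex set of minimizers, and put $C=\sum C_i$. For $x\in K$ the allocation $f(x)$ has a common subgradient, so it minimizes $\sum r_i(a_i)$ subject to $\sum a_i=x$. Hence
$$K\cap C=\{x\in K:f_i(x)\in C_i\text{ for all }i\},$$
and this set is closed.

Suppose that $C\neq\{x_0\}$, and let $N$ be the direction of its affine hull. Choose $x\in\operatorname{int}K$ in the relative interior of $C$. Then $f_i$ maps a neighbourhood of $x$ in $x+N$ into $C_i\subset f_i(x)+N$. So $N$ is invariant under all $Df_i(x)$, and $N=\mathbb R^d$. Thus $K\cap C$ contains a closed ball.

Let $B$ be any such ball. Suppose that $(x_j,p_j)\in\Gamma$, $p_j\neq p$ and $x_j\to x^*\in B$. Monotonicity of $\partial r_i$ gives
$$(p_j-p)\cdot(f_i(x_j)-f_i(x))\geqslant0\qquad(x\in B).$$
If $q$ is a limit point of $(p_j-p)/|p_j-p|$, then every $q\cdot f_i$ attains its maximum over $B$ at $x^*$. This contradicts (∗). So $p$ is the only price on a neighbourhood of $B$ in $K$, and this neighbourhood lies in $C$.

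The closed balls of positive radius in $K$, parametrized by centre and radius, form a connected set. Those contained in $C$ form a nonempty subset which is both open and closed. So all of them are contained in $C$, and $\Gamma$ is constant, a contradiction. □

Adding the subgradient inequalities now gives

$$(p-p')\cdot(x-x')>0\quad\text{for }(x,p),(x',p')\in\Gamma\text{ with }x\neq x'\text{ in }\operatorname{int}K. \tag{5.2}$$

**Lemma 5.4** *Over $\operatorname{int}K$, a nonconstant price system is the graph of a continuous injective map. Any two such maps agree up to a positive factor and an additive constant.*

**Proof:** We use the following fact. If $\Psi$ is locally Lipschitz on a connected open subset of $\mathbb R^d$ and $D\Psi=\theta I$ a.e., then $\theta$ is constant. Indeed, for $l\neq j$ we have $\partial_j\theta=\partial_l\partial_j\Psi_l=0$ in distributions.

a) *Linear rules.* Let $f_i(x)=A_ix$ be irreducible, and let $\Gamma$ be any price system on the closed unit ball. Summing over $i$ shows that $\Gamma$ is cyclically monotone. So $\Gamma\subset\partial R$ for a convex $R$, and $A_i^T\nabla R$ is a.e. the gradient of the convex function $r_i(A_ix)$.

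Consequently, on a slightly smaller ball, the Hessian $H$ of a mollification of $R$ satisfies
$$H\geqslant0,\qquad HA_i=A_i^TH\quad\text{for all }i.$$
The kernel of such a matrix is invariant, so the matrix is zero or definite. Two definite solutions are proportional, as one sees by subtracting a multiple of one from the other until the difference becomes singular. Thus $H=\theta(x)H_0$ for a definite $H_0$ depending only on the $A_i$, and $\theta$ is constant by the fact above. Removing the mollification, we get $\nabla R=p_0+\theta H_0x$ in the open ball, with $\theta\geqslant0$.

If $(x,p)\in\Gamma$ and $|x|=1$, monotonicity shows that $q=p-p_0-\theta H_0x$ satisfies the hypothesis of (∗). So $\Gamma$ is the graph of $p_0+\theta H_0x$ over the whole closed ball.

b) *Rescaling.* Return to a general rule and a nonconstant $\Gamma$. Let $(x_0,p_0)\in\Gamma$ with $x_0\in\operatorname{int}K$, and put
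$$\omega(\varepsilon)=\max\{|p-p_0|:(x,p)\in\Gamma,\ |x-x_0|\leqslant\varepsilon\}.$$
This is positive by (5.2). Let $\varepsilon_j\to0$ and $\omega_j\geqslant\omega(\varepsilon_j)$. The sets
$$\Big\{\Big(\frac{x-x_0}{\varepsilon_j},\frac{p-p_0}{\omega_j}\Big):(x,p)\in\Gamma,\ |x-x_0|\leqslant\varepsilon_j\Big\}$$
converge along a subsequence to a price system for the linear rule $A_i=Df_i(x_0)$. By a), the limit is the graph of $x\mapsto\theta H_0x$, and $\theta>0$ if $\omega_j=\omega(\varepsilon_j)$.

Taking $\omega_j$ constant shows that $p_0$ is the only price at $x_0$. By compactness and (5.2), $\Gamma$ is therefore the graph of a continuous injective map $V$ over $\operatorname{int}K$.

c) *Uniqueness.* Let $\tilde V$ be a second such map, with modulus $\tilde\omega$. By (5.2) and invariance of domain, $Z=V+\tilde V$ is a homeomorphism onto a connected open set. Put $\Psi=V\circ Z^{-1}$.

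Given $x_j\to x_0$ with $x_j\neq x_0$, apply b) to both systems with $\varepsilon_j=|x_j-x_0|$ and $\omega_j=\max(\omega(\varepsilon_j),\tilde\omega(\varepsilon_j))$. Along a subsequence,
$$\frac{V(x_j)-V(x_0)}{\omega_j}\to\theta H_0e,\qquad\frac{Z(x_j)-Z(x_0)}{\omega_j}\to(\theta+\tilde\theta)H_0e\neq0,$$
where $|e|=1$ and $\theta,\tilde\theta\geqslant0$.

So the pointwise Lipschitz constant of $\Psi$ is everywhere at most one, and $\Psi$ is locally Lipschitz. Wherever $D\Psi$ exists, every nonzero vector is an eigenvector of it. By the fact above, $V=\theta Z+\text{const}$ with a constant $\theta$, and (5.2) gives $0<\theta<1$. □

**Proof of Theorem 5.1:** Assume 1) or 2). Choose increasing sets $K_j$ of the above kind whose interiors cover $U$. By Lemmas 5.2 and 5.4, the prices on their interiors can be normalized to agree. They define a continuous injective map $V$ on $U$. Each set $\{(f_i(x),V(x)):x\in U\}$ is cyclically monotone, which gives (5.1). Lemma 5.3 gives uniqueness of the minimizer, so 4) holds. Lemma 5.4 also gives the uniqueness of $V$.

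Assume 4). By (5.1), $r_i\circ f_i$ is continuous. Let all $f_i(X)$ and $r_i(f_i(X))$ be integrable. Since $r_i$ is an increasing limit of Lipschitz convex functions, any improvement satisfies $\mathbf Er_i(\eta_i)\leqslant\mathbf Er_i(f_i(X))$. Uniqueness of the minimizer then gives $\eta=f(X)$.

The integrability holds for the risks in 3). It also holds for the continuous risk with density proportional to
$$e^{-|x|}\Big/\Big(1+\sum|f_i(x)|+\sum|r_i(f_i(x))|\Big).$$
So 4) implies 1) and 3), and 3) implies 2). □

## 6 Examples for two traders

Here $d=n=2$, and the traders are indexed by $\pm$. The first example shows that Theorem 2.3 would be false with depth one alone.

**Example 6.1 (Depth two)** The linear rule $f_\pm(x)=(x_1/2,\ x_2/2\pm x_1)$ is a Borch rule of depth two for
$$r_\pm(a)=\big(a_1^2,\ (a_2\mp2a_1)^2\big).$$
Suppose that it had depth one near some point. The common gradient in (1.1) would then be the injective gradient of a convex function $R$. As in part a) of the proof of Lemma 5.4, every mollified Hessian $H$ of $R$ makes $H\,Df_+$ symmetric. This means $H_{22}=0$, and hence $He_2=0$. So $\nabla R$ would not depend on $x_2$, a contradiction.

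The second example shows that the equivalence of 1) and 2) in Theorem 5.1 fails without irreducibility.

**Theorem 6.2 (Finite and continuous risks)** *On $U=(-1,1)\times\mathbb R$ consider the regular rule*

$$f_\pm(x)=\frac12\begin{pmatrix}x_1\\x_2\end{pmatrix}\pm\frac12\begin{pmatrix}x_2+x_1^2\\-x_1^3/3\end{pmatrix}. \tag{6.1}$$

1) *It is efficient for every finitely valued risk in $U$.*

2) *It is not efficient for any risk in $U$ whose law dominates a positive multiple of Lebesgue measure on some ball. In particular, it is not efficient for any risk with a continuous density.*

**Proof:** The Jacobian $Df_\pm$ has the double eigenvalue $(1\pm x_1)/2$, so the rule is regular.

1) Put $\theta=x_1$, $t=x_2+x_1^2/2$ and $q(x)=(\theta,1)$, and let
$$h_\pm(t,\theta)=t+\theta^2/2\pm(t\theta+\theta^3/6).$$
Then
$$2f_\pm=(\partial_\theta h_\pm,\ h_\pm-\theta\,\partial_\theta h_\pm),\qquad\partial_th_\pm=\partial_\theta^2h_\pm=1\pm\theta>0.$$
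If $x'$ has coordinates $(t',\theta')$ with $t'\leqslant t$, it follows that

$$\begin{aligned}2q(x)\cdot f_\pm(x')&=h_\pm(t',\theta')+(\theta-\theta')\,\partial_\theta h_\pm(t',\theta')\\&\leqslant h_\pm(t',\theta)\leqslant h_\pm(t,\theta)=2q(x)\cdot f_\pm(x),\end{aligned} \tag{6.2}$$

with equality only for $x'=x$.

Order the values $x^1,\dots,x^m$ of $X$ by nonincreasing $t$, and let $\eta$ be an improvement. By Strassen's theorem there are, on an enlarged space, copies $X_\pm$ of $X$ with $\mathbf E[f_\pm(X_\pm)\mid X,\eta]=\eta_\pm$.

Suppose that $\{X_\pm=x^l\}=\{X=x^l\}$ a.s. for all $l<j$. On $\{X=x^j\}$, (6.2) then gives
$$q(x^j)\cdot f_\pm(X_\pm)\leqslant q(x^j)\cdot f_\pm(x^j).$$
The conditional expectations of the two left sides add up to $q(x^j)\cdot x^j$, as do the two right sides. So $X_\pm=x^j$ a.s. on $\{X=x^j\}$. The events $\{X_\pm=x^j\}$ and $\{X=x^j\}$ have the same probability and therefore coincide. By induction $X_\pm=X$, and $\eta=f(X)$.

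2) We apply Section 3 with $k=2$ and $g=f$ on any closed ball in $U$. Put $\tau=(1,-x_1)^T$. The $(1,2)$ entry of $2(G_+-G_+^T)$ is
$$\partial_{11}-2x_1\partial_{12}+x_1^2\partial_{22}=\tau^TG_+\tau+\tau^TG_-\tau.$$
By Lemma 3.2 this operator is null, and so are the entries of $(G_++G_-)\tau$, namely
$$P_1=\partial_{11}-x_1\partial_{12},\qquad P_2=\partial_{12}-x_1\partial_{22}.$$
Hence $\partial_2P_1-\partial_1P_2=\partial_{22}$ is null. It follows that $\partial_{12}$, $\partial_{11}$ and $\Delta$ are null. Lemmas 3.2 and 2.1 complete the proof. □

**Remark:** The improvement constructed in 2) changes both shares, so both traders can be made strictly better off. Yet (6.1) is efficient under every empirical distribution of the risk. For real risks this cannot happen, since any inefficiency of a bounded allocation is already visible on two states.

## Bibliography

M. Aloqeili, G. Carlier, and I. Ekeland. Restrictions and identification in a multidimensional risk-sharing problem. *Economic Theory*, 56:409–423, 2014.

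J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.

K. Borch. Equilibrium in a reinsurance market. *Econometrica*, 30:424–444, 1962.

J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. *Journal of Mathematical Analysis and Applications*, 83:495–530, 1981.

G. Carlier, R.-A. Dana, and A. Galichon. Pareto efficiency for the concave order and multivariate comonotonicity. *Journal of Economic Theory*, 147:207–229, 2012.

Y.-K. Che, J. Kim, F. Kojima, and C. T. Ryan. Characterizing Pareto optima: sequential utilitarian welfare maximization. arXiv:2008.10819, 2020.

J. Corvino. Scalar curvature deformation and a gluing construction for the Einstein constraint equations. *Communications in Mathematical Physics*, 214:137–189, 2000.

K. O. Friedrichs and P. D. Lax. Systems of conservation equations with a convex extension. *Proceedings of the National Academy of Sciences USA*, 68:1686–1688, 1971.

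M. Gromov. *Partial Differential Relations.* Springer, 1986.

M. Hausner. Multidimensional utilities. In *Decision Processes*, pages 167–180. Wiley, 1954.

M. Janet. *Leçons sur les systèmes d'équations aux dérivées partielles.* Gauthier-Villars, 1929.

S. Kiesel and L. Rüschendorf. On optimal allocation of risk vectors. *Insurance: Mathematics and Economics*, 47:167–175, 2010.

[KR] S. Kiesel and L. Rüschendorf. Optimal risk allocation for convex risk functionals in general domains. Preprint, University of Freiburg.

M. Landsberger and I. Meilijson. Co-monotone allocations, Bickel–Lehmann dispersion and the Arrow–Pratt measure of risk aversion. *Annals of Operations Research*, 52:97–106, 1994.

C. Riquier. *Les systèmes d'équations aux dérivées partielles.* Gauthier-Villars, 1910.

J. F. Ritt. *Differential Algebra.* American Mathematical Society, 1950.

R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.

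V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.
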